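\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{{\mathcal F_1}}
\newcommand{\Err}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Monte-Carlo rates without Rademacher type for\\ two-layer networks with values in a Banach lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

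\begin{document}
\maketitle

\begin{abstract}
We consider two-layer ReLU networks whose neurons are bounded operators from a Banach space to a Banach lattice. Korolev showed that $n$ such neurons approximate functions of finite variation norm at the rate $n^{-1/2}$ in a weak-* metric, and left open whether the weak-* topology can be avoided. In norm, sampling gives a rate dictated by the Rademacher type of the output space, and gives nothing in $L^1$. We prove that the optimal rate in the Bochner norm, over all input spaces, is $n^{-1/2}$ for every output lattice of finite cotype. This includes $L^s$, $1\le s<\infty$, and spaces of measures. If the lattice has no atoms, the rate holds uniformly on compact sets. For sequence lattices we obtain a complete dichotomy with an explicit criterion: the worst-case error either has order $n^{-1/2}$ or does not tend to zero. No rate exists for outputs in $\ell^\infty$, $C[0,1]$ or $\operatorname{Lip}[0,1]$. The approximants are built from Cauchy-weighted combinations of the original neurons, whose heavy tails are cancelled by negative outer weights. We show that negative weights are necessary to improve on sampling.
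\end{abstract}

\tableofcontents

\section{Introduction}

A two-layer ReLU network of width $n$ from a Banach space $\X$ to a Banach lattice $\Y$ is a map
\begin{equation}\label{eq:NN}
 g(x)=\sum_{i=1}^n\alpha_i(K_ix)_+,\qquad x\in\X,
\end{equation}
where the outer weights $\alpha_i$ are real, $K_i\colon\X\to\Y$ are bounded linear operators, and the positive part is taken in $\Y$. If $\Y$ consists of functions or sequences, each output coordinate is computed by $n$ ordinary ReLU units. The limits of such networks under a bound on $\sum_i|\alpha_i|\norm{K_i}$ form the variation norm space $\F(\X;\Y)$.

For scalar outputs, the central fact about this space is that its elements can be approximated in mean square at the dimension-independent rate $n^{-1/2}$ \cite{barron,bach,EMW}. The vector-valued theory is due to Korolev \cite{korolev}. He obtained the same rate for dual spaces $\Y$ with suitably weakly-* continuous lattice operations, with the error measured in a metric $d_*$ for the weak-* topology. His examples are $\ell^s$, $1<s\le\infty$, and Lipschitz spaces; all the spaces $L^s[0,1]$ are excluded. On sequence spaces, $d_*$ discounts the $j$-th coordinate by $2^{-j}$, so the estimate controls only the first few outputs. In his concluding section, Korolev suggests that another approach might remove the weak-* topology. For Banach lattices, continuity in norm is easy to obtain. The substantial question is what happens to the rate.

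The standard route to a rate in norm is Maurey's argument \cite{pisier}, which samples $n$ neurons from a representation of the target. In a space of Rademacher type $t\in(1,2]$ it gives the error $n^{-(1-1/t)}$. For convex approximation from a general dictionary this is sharp, and in $L^1$ there is no rate \cite{DGDS}. Later work on infinite-dimensional outputs relies on the same geometry. Neufeld and Schmocker \cite{NS} derive rates for random feature models from the type of the ambient space. Yang and Shi \cite{YS} prove the rate $n^{-1/2}$ for a variation space of operators between Hilbert spaces. Liu and Shen \cite{LS} obtain $n^{-(1-1/t)}$ for Barron operators with values in a space of type $t$. The last two papers use neurons of rank one, so their widths are not directly comparable with that of \eqref{eq:NN}. Applied to \eqref{eq:NN}, sampling gives $n^{-1/2}$ in $L^s$ for $2\le s<\infty$, only $n^{-(1-1/s)}$ for $1<s<2$, and nothing for densities or measures.

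Our main result is that type plays no role in the best approximation by \eqref{eq:NN}. Let $\Err_n(\Y)$ be the worst mean error in norm of the best network of width $n$, taken over all input spaces, all targets in the unit ball of $\F$ and all input distributions on the unit ball (Definition~\ref{def:err}). For the classical spaces the outcome is as follows.
\begin{center}
\begin{tabular}{lll}
output space $\Y$ & bound from sampling & order of $\Err_n(\Y)$\\ \hline
$\ell^s$, $L^s$, $2\le s<\infty$ & $n^{-1/2}$ & $n^{-1/2}$\\
$\ell^s$, $L^s$, $1<s<2$ & $n^{-(1-1/s)}$ & $n^{-1/2}$\\
$\ell^1$, $L^1$, Radon measures & no decay & $n^{-1/2}$\\
$c_0$, $\ell^\infty$, $L^\infty[0,1]$, $C[0,1]$ & no decay & $1$
\end{tabular}
\end{center}

The proof starts from Indyk's stable sketch \cite{indyk}: if $\xi_i$ are independent standard Cauchy variables, then $\sum_i\xi_iz_i$ is a Cauchy variable of scale $\sum_i|z_i|$. This scale is usually recovered by a median or a geometric mean \cite{indyk,LHC}, and sums of ReLUs have been estimated in this way in \cite{wong,mai}. Those estimators do not have the form \eqref{eq:NN}. Our new ingredient is an unbiased estimator that \emph{is} a two-layer ReLU network and has any prescribed number of finite moments. It yields an error proportional to the total activation in each output coordinate, and the law of the relative error is controlled independently of the input. Combining such coordinatewise bounds requires concavity of the lattice and no type.

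Section~\ref{sec:lattices} collects the facts about Banach lattices that we need. Section~\ref{sec:upper} constructs the approximants, first for scalar and then for lattice-valued outputs. Section~\ref{sec:lower} contains the lower bounds.

\paragraph{Main contributions.}
\begin{itemize}
\item We prove the rate $n^{-1/2}$ in the Bochner norm for every Banach space $\X$ and every Banach lattice $\Y$ of finite cotype, with no assumptions on preduals, bases or weak-* continuity (Theorem~\ref{thm:direct}). No nonzero Banach lattice admits a better rate (Theorem~\ref{thm:sharp});
\item among lattices of finite cotype, we show that the rate holds uniformly on compact sets, whatever their metric entropy, precisely when $\Y$ has no atoms (the same two theorems);
\item we determine the order of $\Err_n(\Y)$ for every sequence lattice (Theorem~\ref{thm:dichotomy}) and show that no rate in norm exists in $\ell^\infty$ or $\operatorname{Lip}[0,1]$, two of the examples of \cite{korolev} (Theorem~\ref{thm:none});
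\item we show that improving on sampling requires both new neurons and negative outer weights. In $\ell^1$ it also requires a logarithmic growth of the weights, which our construction attains (Section~\ref{sec:cancel}).
\end{itemize}

\paragraph{Notation.} All spaces are real. The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $\Sigma_n(\X;\Y)$, or $\Sigma_n$, for the set of networks \eqref{eq:NN}, and $\one_A$ for the indicator of $A$. Measures $\mu$ on $\X$ are Radon probability measures, with moments $m_p(\mu):=\int\norm{x}^p\,d\mu$. The Bochner space $L^p_\mu=L^p_\mu(\X;\Y)$ always refers to the norm of $\Y$. As in \cite{korolev}, biases are included by replacing $\X$ with $\X\times\R$.

\section{Two-layer networks in Banach lattices}\label{sec:lattices}

\begin{definition}[Variation and total activation]
For a network $g$ with a given representation \eqref{eq:NN}, set
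\[
 V(g):=\sum_i|\alpha_i|\norm{K_i},\qquad u_g(x):=\sum_i|\alpha_i|\,|K_ix|\in\Y.
\]
\end{definition}

We have $\norm{u_g(x)}\le V(g)\norm x$ and $|g(x)-g(x')|\le u_g(x-x')$. Hence $g$ is $V(g)$-Lipschitz in norm.

\begin{definition}[Concavity]
A Banach lattice $\Y$ is $q$-concave, $1\le q<\infty$, if there is a constant $M$ such that, for all finite families in $\Y$,
\[
 \Big(\sum_k\norm{y_k}^q\Big)^{1/q}\le M\Big\|\Big(\sum_k|y_k|^q\Big)^{1/q}\Big\|.
\]
The least such constant is denoted by $M_q(\Y)$.
\end{definition}

The following classical facts can be found in \cite[Ch.~1]{LT}.
\begin{enumerate}[(F1)]
\item For $0\ne u\ge0$, the ideal $\Y_u:=\{y:|y|\le tu\text{ for some }t>0\}$ is lattice isomorphic to a space $C(\Omega)$, with $\Omega$ compact and $u$ corresponding to the constant $1$ (Kakutani).
\item $M_q(\Y)$ is non-increasing in $q$, and $\Y$ has finite cotype if and only if it is $q$-concave for some $q<\infty$. Otherwise, for every $J$ there are disjoint positive $y_1,\dots,y_J$ with $\max_j|t_j|\le\norm{\sum_jt_jy_j}\le2\max_j|t_j|$ for all $t\in\R^J$.
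\item A lattice of finite cotype has an order continuous norm. The band generated by any nonzero element is then a projection band, and it can be represented as an ideal of $L^1(P)$ containing $L^\infty(P)$, for some probability measure $P$.
\end{enumerate}
An element $e>0$ is an \emph{atom} if $\Y_e$ is one-dimensional. If $\Y$ has no atoms, then neither has the measure $P$ in (F3).

We use concavity through a standard consequence of Pietsch's domination theorem.

\begin{lemma}\label{lem:pietsch}
Let $\Y$ be $q$-concave, $M=M_q(\Y)$ and $0\ne u\ge0$.
\begin{enumerate}[(i)]
\item There is a probability measure $\lambda$ on $\Omega$ such that $\norm y\le M\norm u\,(\int|y|^q\,d\lambda)^{1/q}$ for all $y\in\Y_u=C(\Omega)$.
\item If $\Y$ is an ideal of $L^1(P)$, there is $w\ge0$ with $\int w\,dP\le1$ such that $\norm{hu}\le M\norm u\,(\int|h|^qw\,dP)^{1/q}$ for all $h\in L^\infty(P)$.
\end{enumerate}
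\end{lemma}
\begin{proof}
(i) By concavity and monotonicity of the norm,
\[
 \sum_k\norm{y_k}^q\le M^q\norm u^q\sup_{\omega\in\Omega}\sum_k|y_k(\omega)|^q .
\]
Thus the inclusion $C(\Omega)\to\Y$ has $q$-summing norm at most $M\norm u$, and the claim is Pietsch's theorem \cite[Thm.~2.12]{DJT}.

(ii) The same argument applied to $h\mapsto hu$ gives a positive functional $\lambda$ of norm one on $L^\infty(P)$ with $\norm{hu}^q\le M^q\norm u^q\lambda(|h|^q)$. By the Yosida--Hewitt decomposition \cite{YH}, $\lambda=w\,dP+\lambda'$, where both parts are positive and $\lambda'$ vanishes on an increasing sequence of sets $A_j$ with $P(A_j)\to1$. Apply the inequality to $h\one_{A_j}$. By order continuity, $h\one_{A_j}u\to hu$ in norm, which proves the claim.
\end{proof}

\section{Variation norm spaces in the norm topology}\label{sec:upper}

\subsection{The finite-dimensional case}

Fix an integer $q\ge2$ and let $r:=q+1$. For $t\in\R^r$ and $S\subset\{1,\dots,r\}$ write $t_S:=\sum_{l\in S}t_l$. Our estimator is an $r$-th order finite difference of the absolute value,
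\begin{equation}\label{eq:G}
 G(t):=\sum_{S}(-1)^{|S|+1}|t_S|=2\sum_{S\ne\emptyset}(-1)^{|S|+1}(t_S)_+ .
\end{equation}
The two expressions agree because $|a|=2a_+-a$ and $\sum_S(-1)^{|S|}t_S=0$. At a Cauchy vector, none of the $2^r-1$ nonzero terms is integrable, but their sum has $q$ finite moments.

\begin{lemma}\label{lem:G}
Let $\xi=(\xi_1,\dots,\xi_r)$ have independent standard Cauchy entries. Then
\[
 (\E|G(\xi)|^q)^{1/q}\le2^r,\qquad
 \kappa:=\E\,G(\xi)=\frac2\pi\int_0^\infty\frac{(1-e^{-v})^r}{v^2}\,dv\ge\frac1{\pi\log(2r)} .
\]
\end{lemma}
\begin{proof}
Fix $l$ and pair each set $S\not\ni l$ with $S\cup\{l\}$. Each pair contributes at most $|t_l|$ in absolute value, so
\begin{equation}\label{eq:min}
 |G(t)|\le2^{r-1}\min_l|t_l| .
\end{equation}
Since $\Prob(|\xi_l|>v)\le1/v$, we have
\[
 \E\min_l|\xi_l|^q\le1+\int_1^\infty qv^{q-1-r}\,dv=q+1\le2^q,
\]
which gives the moment bound. Next, the identity $|a|=\frac2\pi\int_0^\infty(1-\cos va)v^{-2}\,dv$ yields
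\[
 G(t)=\frac2\pi\int_0^\infty\operatorname{Re}\prod_{l=1}^r(1-e^{\mathrm ivt_l})\,\frac{dv}{v^2}.
\]
We have $\E e^{\mathrm iv\xi_l}=e^{-v}$, and therefore $\E|1-e^{\mathrm iv\xi_l}|\le\min\{2,\sqrt{2v}\}$. As $r\ge3$, Fubini's theorem applies and gives the formula for $\kappa$. For the lower bound, note that $(1-e^{-v})^r\ge\frac12$ when $v\ge\log(2r)$.
\end{proof}

We now approximate a signed sum of $N$ ReLUs by a random network whose width does not depend on $N$.

\begin{prop}\label{prop:scalar}
Let $q\ge2$ be an integer, $n,N\in\N$, $\sigma\in\{\pm1\}^N$ and $F(z):=\sum_{i=1}^N\sigma_i(z_i)_+$. There are a finite probability space $\Theta$ and networks
\[
 F_\theta(z)=\sum_{\nu=1}^n\beta_\nu\ip{w^\theta_\nu,z}_+,\qquad z\in\R^N,\quad\theta\in\Theta,
\]
with outer weights independent of $\theta$, such that
\begin{enumerate}[(i)]
\item $(\E|F(z)-F_\theta(z)|^q)^{1/q}\le C^qn^{-1/2}\norm z_1$ for every $z\in\R^N$;
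\item for every $b\in[0,\infty)^N$, with probability at least $\frac34$,
\[
 \sum_{\nu,i}|\beta_\nu|\,|w^\theta_{\nu i}|\,b_i\le C^q\log(2nN)\norm b_1 .
\]
\end{enumerate}
\end{prop}
\begin{proof}
If $n<2^{r+1}$, the zero network will do. Otherwise let $m:=\lfloor n/2^{r+1}\rfloor\ge n/2^{r+2}$. Take independent standard Cauchy variables $\xi_{kli}$, where $k\le m$, $l\le r$ and $i\le N$, and define
\begin{equation}\label{eq:H}
 H_\xi(z):=\frac1{\kappa m}\sum_{k=1}^mG\Big(\sum_i\xi_{k1i}z_i,\ \dots,\ \sum_i\xi_{kri}z_i\Big).
\end{equation}
The Cauchy law is $1$-stable and $G$ is positively homogeneous. Hence $H_\xi(z)$ has the law of $\norm z_1\frac1m\sum_kW_k$, where the $W_k$ are independent copies of the variable $G/\kappa$ from Lemma~\ref{lem:G}. In particular $\E W_k=1$. Symmetrisation, followed by the inequalities of Khintchine and Minkowski, gives
\begin{equation}\label{eq:Hmoment}
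 \big(\E\big|H_\xi(z)-\norm z_1\big|^q\big)^{1/q}
 \le\frac{2\sqrt q\,(\E|W_1|^q)^{1/q}}{\sqrt m}\norm z_1\le\frac{C^q}{\sqrt m}\norm z_1 .
\end{equation}
Write $z=z'+z''$, where $z'$ retains the coordinates with $\sigma_i=1$ and $z''$ those with $\sigma_i=-1$. Then $2F(z)=\ip{\sigma,z}+\norm{z'}_1-\norm{z''}_1$, and we set
\[
 2F_\xi(z):=\ip{\sigma,z}_+-\ip{-\sigma,z}_++H_\xi(z')-H_\xi(z'').
\]
By \eqref{eq:G}, this is a network with deterministic outer weights and width $2+2m(2^r-1)\le n$. It satisfies (i) by \eqref{eq:Hmoment}.

The sum in (ii) is at most
\begin{equation}\label{eq:weights}
 \sum_ib_i\Big(1+\frac{2^{r-1}}{\kappa m}\sum_{k,l}|\xi_{kli}|\Big).
\end{equation}
Since $mr\le n$, the event that all $|\xi_{kli}|\le8nN$ has probability at least $\frac78$. A Cauchy variable truncated at $R$ has absolute mean $\pi^{-1}\log(1+R^2)$, so the integral of \eqref{eq:weights} over this event is at most $C^q\log(2nN)\norm b_1$. Markov's inequality gives (ii).

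It remains to make the probability space finite. Let $\xi^{(j)}$ be obtained by rounding each entry of $\xi$ towards zero to the grid $j^{-1}\mathbb Z\cap[-j,j]$. This does not increase \eqref{eq:weights}. Since $G$ is Lipschitz, $\sup_{\norm z_1\le1}|H_{\xi^{(j)}}(z)-H_\xi(z)|\to0$ almost surely. By \eqref{eq:min}, this supremum is dominated by
\[
 \frac{2^r}{\kappa m}\sum_k\min_l\max_i|\xi_{kli}| .
\]
This variable is in $L^q$, because $\Prob(\min_l\max_i|\xi_{kli}|>v)\le(N/v)^r$. By dominated convergence, $F_{\xi^{(j)}}$ satisfies (i), with a larger $C$, for all sufficiently large $j$.
\end{proof}

\begin{remark}[Signed dimension reduction]
By \eqref{eq:G}, $H_\xi(z)=\norm{Az}_1-\norm{Bz}_1$ for two matrices with at most $2^rm$ rows. Take $q$ of order $\sqrt{\log J}$ in \eqref{eq:Hmoment} and use a union bound. It follows that a difference of two such norms, in dimension $\eps^{-2}e^{C\sqrt{\log J}}$, preserves the distances between any $J\ge2$ points of $\ell^1_N$ up to relative error $\eps\in(0,1)$. Without the negative term, a power of $J$ is necessary \cite{BC}.
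\end{remark}

\subsection{The infinite-dimensional case}

From now on $\X$ is an arbitrary Banach space and $\Y$ is a Banach lattice.

\subsubsection{Definitions}

\begin{definition}[Variation norm]
For $f\colon\X\to\Y$, let $\norm f_\F$ be the infimum of all $V\ge0$ with the following property: for every finite $D\subset\X$ and every $\eps>0$ there is a network $g$, of any width, with $V(g)\le V$ and $\max_{x\in D}\norm{f(x)-g(x)}\le\eps$. The space $\F(\X;\Y)$ consists of the maps with $\norm f_\F<\infty$.
\end{definition}

Rescaling $g$ shows that $V=\norm f_\F$ itself has this property.

\begin{prop}\label{prop:finite}
Let $f\in\F(\X;\Y)$. Then $f(0)=0$ and $f$ is $\norm f_\F$-Lipschitz in norm. Networks with $V(g)\le\norm f_\F$ approximate $f$ arbitrarily well, both uniformly on any given compact set and in $L^p_\mu$ whenever $m_p(\mu)<\infty$.
\end{prop}
\begin{proof}
The first two properties pass to pointwise limits. The common Lipschitz bound extends approximation on a finite net to approximation on a compact set $D$. For the last claim, choose $D$ so that $\int_{\X\setminus D}\norm x^p\,d\mu$ is small, and use $\norm{f(x)-g(x)}\le2\norm f_\F\norm x$ outside $D$.
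\end{proof}

\begin{remark}[Integral representations]\label{rem:integral}
Suppose that $f(x)=\int(Kx)_+\,da(K)$ as a Bochner integral for each $x$, where $a$ is a finite signed measure on operators of norm at most one. Then $\norm f_\F\le\norm a$. Indeed, for finite $D$ the vector $(f(x))_{x\in D}$ belongs to $\norm a$ times the closed absolutely convex hull of the vectors $((Kx)_+)_{x\in D}$. In a separable dual space, bounded weakly-* measurable maps are Bochner integrable. So, for every separable Banach lattice admitted in \cite{korolev}, our space contains the one defined there, with no increase in norm.
\end{remark}

\begin{definition}[Worst-case error]\label{def:err}
We set
\[
 \Err_n(\Y):=\sup_{\X,\,f,\,\mu}\ \inf_{g\in\Sigma_n(\X;\Y)}\norm{f-g}_{L^1_\mu},
\]
where $\X$ is any Banach space, $\norm f_\F\le1$, and $\mu$ is concentrated on the unit ball of $\X$.
\end{definition}

\begin{definition}[Thinning modulus]
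A \emph{sequence lattice} is a nonzero Banach lattice $\Y$ that is an ideal of $\R^I$, with $I$ finite or countable, and satisfies $\norm y=\sup\{\norm{y\one_A}:A\subset I\text{ finite}\}$. Let $T_\delta\subset I$ contain each index independently with probability $\delta\in(0,1]$. The thinning modulus of $\Y$ is
\[
 \tau_\Y(\delta):=\sup_{\norm y\le1}\E\norm{y\one_{T_\delta}} .
\]
\end{definition}

The function $\tau_\Y$ is non-decreasing and at most $1$. Intersecting two independent random sets shows that $\tau_\Y(\delta\delta')\le\tau_\Y(\delta)\tau_\Y(\delta')$. Consequently, either $\tau_\Y\equiv1$ or $\tau_\Y(\delta)\to0$ as $\delta\to0$.

\subsubsection{Approximation theorems}

Let $g=\sum_{i=1}^N\alpha_i(K_i\,\cdot)_+$. Write $\alpha_i=\sigma_i|\alpha_i|$ and $z_i(x):=|\alpha_i|K_ix$, so that $g(x)=\sum_i\sigma_i(z_i(x))_+$. With the coefficients from Proposition~\ref{prop:scalar}, define
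\begin{equation}\label{eq:gtheta}
 g_\theta(x):=\sum_{\nu=1}^n\beta_\nu(K^\theta_\nu x)_+,\qquad
 K^\theta_\nu:=\sum_{i=1}^Nw^\theta_{\nu i}|\alpha_i|K_i .
\end{equation}
This construction uses no information about the inputs.

\begin{theorem}[Compression]\label{thm:compress}
Let $\Y$ be $q$-concave, with $q\ge2$ an integer. Then, for every $x\in\X$,
\[
 \big(\E\norm{g(x)-g_\theta(x)}^q\big)^{1/q}\le\frac{C^qM_q(\Y)}{\sqrt n}\,\norm{u_g(x)} .
\]
Moreover, $V(g_\theta)\le C^q\log(2nN)V(g)$ with probability at least $\frac34$.
\end{theorem}
\begin{proof}
Fix $x$ and let $u:=u_g(x)$. If $u=0$, both networks vanish at $x$. Otherwise the vectors $z_i=z_i(x)$ belong to $\Y_u=C(\Omega)$, and $\sum_i|z_i(\omega)|=1$ for all $\omega$. Lattice operations in $C(\Omega)$ are pointwise, so $g(x)-g_\theta(x)$ is the function $\omega\mapsto(F-F_\theta)(z(\omega))$. The measure $\lambda$ from Lemma~\ref{lem:pietsch}(i) depends on $u$ but not on $\theta$. Therefore
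\[
 \E\norm{g(x)-g_\theta(x)}^q\le M_q(\Y)^q\norm u^q\int_\Omega\E\big|(F-F_\theta)(z(\omega))\big|^q\,d\lambda(\omega),
\]
and Proposition~\ref{prop:scalar}(i) gives the first claim. The second is Proposition~\ref{prop:scalar}(ii) with $b_i=|\alpha_i|\norm{K_i}$.
\end{proof}

Since the outer weights do not depend on $\theta$, different values of $\theta$ can be used on different parts of the output without increasing the width. Precisely, if $(P_\theta)_{\theta\in\Theta}$ are pairwise disjoint band projections, then
\begin{equation}\label{eq:glue}
 \tilde g(x):=\sum_\theta P_\theta g_\theta(x)=\sum_{\nu=1}^n\beta_\nu\Big(\sum_\theta P_\theta K^\theta_\nu x\Big)_+
\end{equation}
belongs to $\Sigma_n$. Its Lipschitz constant is at most $\Lambda:=\sum_\theta V(g_\theta)$, whatever the projections are.

\begin{theorem}[Direct approximation in norm]\label{thm:direct}
Let $\X$ be a Banach space, $\Y$ a Banach lattice of finite cotype and $1\le p<\infty$. Fix an integer $q\ge\max\{2,p\}$ such that $\Y$ is $q$-concave. Let $f\in\F(\X;\Y)$ and $n\in\N$.
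\begin{enumerate}[(i)]
\item If $m_p(\mu)<\infty$, there is $f_n\in\Sigma_n$ such that
\[
 \norm{f-f_n}_{L^p_\mu(\X;\Y)}\le C^qM_q(\Y)\,\frac{\norm f_\F\,m_p(\mu)^{1/p}}{\sqrt n}.
\]
\item If $\Y$ has no atoms, then for every compact $D\subset\X$ there is $f_n\in\Sigma_n$ such that
\[
 \max_{x\in D}\norm{f(x)-f_n(x)}\le C^qM_q(\Y)\,\frac{\norm f_\F\max_{x\in D}\norm x}{\sqrt n}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that the right-hand sides are positive, since otherwise $f_n=0$ will do. By Proposition~\ref{prop:finite}, after enlarging $C$, it suffices to approximate a network $g$ with $V(g)\le\norm f_\F$.

(i) As $p\le q$, Theorem~\ref{thm:compress} gives
\[
 \E\int\norm{g(x)-g_\theta(x)}^p\,d\mu(x)\le\big(C^qM_q(\Y)V(g)n^{-1/2}\big)^pm_p(\mu).
\]
Hence some $\theta$ achieves this bound.

(ii) The Lipschitz constant of $g-\tilde g$ is at most $V(g)+\Lambda$ for every choice of projections in \eqref{eq:glue}. We may therefore fix a sufficiently fine finite net $D_0\subset D$ \emph{before} choosing the projections, and prove the bound only on $D_0$. Points with $u_g(x)=0$ contribute no error and can be discarded.

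By (F3), the band generated by $\sum_{x\in D_0}u_g(x)$ is an ideal of $L^1(P)$ for an atomless probability measure $P$. For $x\in D_0$, let $w_x$ be the density given by Lemma~\ref{lem:pietsch}(ii) for $u=u_g(x)$. We can write
\[
 g(x)-g_\theta(x)=h_{x,\theta}\,u_g(x),\qquad h_{x,\theta}\in L^\infty(P),
\]
with $h_{x,\theta}=0$ where $u_g(x)=0$. Let $\pi_\theta$ be the probability of $\theta$ and put $\eps_n:=C^qn^{-1/2}$. By Proposition~\ref{prop:scalar}(i),
\[
 \sum_\theta\pi_\theta|h_{x,\theta}|^q\le\eps_n^q\qquad\text{almost everywhere.}
\]
We now remove the randomness as in \cite{DWW}. Lyapunov's convexity theorem, applied to the finitely many atomless measures $|h_{x,\theta}|^qw_x\,dP$, provides a measurable partition $(A_\theta)_{\theta\in\Theta}$ in which $A_\theta$ carries the fraction $\pi_\theta$ of each of these measures. Let $P_\theta$ be the projection onto our band followed by multiplication by $\one_{A_\theta}$. For every $x\in D_0$,
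\begin{align*}
 \norm{g(x)-\tilde g(x)}^q
 &\le M_q(\Y)^q\norm{u_g(x)}^q\sum_\theta\int_{A_\theta}|h_{x,\theta}|^qw_x\,dP\\
 &=M_q(\Y)^q\norm{u_g(x)}^q\int\sum_\theta\pi_\theta|h_{x,\theta}|^qw_x\,dP
 \le\big(M_q(\Y)V(g)\norm x\,\eps_n\big)^q.\qedhere
\end{align*}
\end{proof}

For sequence lattices a weaker hypothesis suffices. Theorem~\ref{thm:dichotomy} will show that it is also necessary.

\begin{theorem}[Direct approximation in sequence lattices]\label{thm:seq}
Let $\Y$ be a sequence lattice with $\tau_\Y\not\equiv1$, and let $1\le p<\infty$. Fix an integer $q\ge2$ with $\tau_\Y(2^{-q})\le4^{-p}$. For every $f\in\F(\X;\Y)$, every $\mu$ with $m_p(\mu)<\infty$ and every $n$, there is $f_n\in\Sigma_n$ such that
\[
 \norm{f-f_n}_{L^p_\mu(\X;\Y)}\le C^q\,\frac{\norm f_\F\,m_p(\mu)^{1/p}}{\sqrt n}.
\]
\end{theorem}
\begin{proof}
Again it suffices to approximate a network $g$. Draw independent elements $\theta_j\in\Theta$, $j\in I$, and use \eqref{eq:glue} with $P_\theta$ the multiplication by the indicator of $\{j:\theta_j=\theta\}$. The error $\norm{g(x)-\tilde g(x)}$ is jointly measurable in $x$ and $(\theta_j)$, because it is a countable supremum over finite sets of coordinates.

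Fix $x$, and put $u:=u_g(x)$ and $\eps_n:=C^qn^{-1/2}$. By Proposition~\ref{prop:scalar}(i),
\[
 |g(x)_j-\tilde g(x)_j|=\eps_nu_jZ_j,
\]
where the $Z_j\ge0$ are independent, uniformly bounded and satisfy $\E Z_j^q\le1$. For $k\ge0$ let $B_k:=\{j:Z_j>2^k\}$. Indices belong to $B_k$ independently, each with probability at most $2^{-kq}$. Since $\norm{u\one_{B_k}}\le\norm u$, it follows that
\[
 \E\norm{u\one_{B_k}}^p\le\tau_\Y(2^{-kq})\norm u^p\le4^{-kp}\norm u^p .
\]
As $Z_j\le1+\sum_{k\ge0}2^k\one_{B_k}(j)$, Minkowski's inequality gives
\[
 \big(\E\norm{g(x)-\tilde g(x)}^p\big)^{1/p}\le\eps_n\norm u\Big(1+\sum_{k\ge0}2^{-k}\Big)\le3\eps_nV(g)\norm x .
\]
Raise this to the power $p$, integrate against $\mu$, and choose a realisation whose error does not exceed the mean.
\end{proof}

\begin{remark}[Size of the weights]\label{rem:weights}
Let the target in Theorem~\ref{thm:direct}(i) be a network $g$ of width $N\ge n$. By Markov's inequality, the error of $g_\theta$ is at most twice the bound in the proof with probability at least $\frac12$. So we may require in addition that $V(f_n)\le C^q\log(2N)V(g)$. If $\Y$ has type $t>1$, sampling first reduces any $f\in\F$ to width $N=\lceil n^{t/(2t-2)}\rceil$, with error $O(n^{-1/2})$ and no increase in variation. In this case the rate $n^{-1/2}$ is attained with $V(f_n)\le C_{\Y,p}\log(2n)\norm f_\F$.
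\end{remark}

\begin{remark}[Beyond the variation norm]
The proofs of Theorems~\ref{thm:direct} and~\ref{thm:seq} use the bound on $V(g)$ only through $\norm{u_g(x)}\le V\norm x$. They therefore apply to all pointwise limits of networks satisfying this weaker bound. This class is larger even for scalar outputs. It contains the norm of $\ell^1$, which is not in $\F(\ell^1;\R)$: the mean of a scalar network $g$ over $\{\pm1\}^N\subset\ell^1$ is at most $V(g)\sqrt N$, whereas the mean of the norm is $N$.
\end{remark}

\subsubsection{Examples}

\paragraph{Lebesgue spaces and measures.} The spaces $\ell^s$ and $L^s$, $1\le s<\infty$, satisfy $M_q=1$ for $q\ge s$. The space of Radon measures with the total variation norm satisfies $M_q=1$ for all $q$. Theorem~\ref{thm:direct}(i) applies to all of them. By Remark~\ref{rem:integral}, it replaces $d_*$ by the norm in Korolev's Bochner space estimate for $\ell^s$, $1<s<\infty$. For $L^s(\R^d)$, part (ii) applies as well. A typical target is the nonlocal operator
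\[
 f(x)=\int_{\R^d}k(h)\big(x(\cdot+h)-x\big)_+\,dh,\qquad x\in L^s(\R^d),\quad k\in L^1(\R^d),
\]
for which $\norm f_\F\le2\norm k_{L^1}$. In all these spaces the neurons of $f_n$ can be taken of finite rank, as in \cite{korolev}: compose them with finite-rank contractions that approximate the identity on a suitable compact set.

\paragraph{Finitely many outputs.} Every lattice norm on $\R^J$ satisfies $M_q\le J^{1/q}$. Indeed, with $u=(\sum_k|y_k|^q)^{1/q}$ and the convention $0/0=0$, we have $\norm{y_k}^q\le\norm u^q\sum_j|y_{kj}/u_j|^q$, and it remains to sum over $k$. Choosing $q$ of order $p+\sqrt{\log J}$ gives the rate
\[
 C^pe^{C\sqrt{\log J}}\,n^{-1/2}.
\]
The dependence on the number of outputs is thus subpolynomial for every lattice norm.

\paragraph{Weak $\ell^s$.} The space $\ell^{s,\infty}$, $1<s<\infty$, with its usual Marcinkiewicz norm, has neither non-trivial type nor finite cotype. Up to a permutation and a constant, each element of its unit ball is dominated by $(j^{-1/s})_j$. Hence
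\[
 \tau_{\ell^{s,\infty}}(\delta)\le C_s\,\E\sup_k\Big(\frac{|T_\delta\cap[1,k]|}{k}\Big)^{1/s}\le C_s(2\sqrt\delta)^{1/s},
\]
by Doob's $L^2$ inequality for the reverse martingale of averages. Theorem~\ref{thm:seq} gives the rate $n^{-1/2}$.

\section{Optimality of the rates and of the representations}\label{sec:lower}

\subsection{The Monte-Carlo rate}

Our first lower bounds use the function
\[
 \psi(x):=\frac1d\sum_{a=1}^d|x_a|,\qquad x\in\ell^\infty_d,
\]
which is a network with $V(\psi)=2$. We call a Borel function on a finite-dimensional space \emph{$k$-determined} if it factors through a linear map into $\R^k$. A scalar network of width $k$ is $k$-determined, however large its weights are. The next lemma is a real-valued analogue of the $\eps^{-2}$ lower bounds in streaming \cite{IW}. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:fisher}
For every $n$ there are $d$ and a probability measure $\nu$ on $[-1,1]^d$ such that $\int|\psi-h|\,d\nu\ge cn^{-1/2}$ for all $n$-determined $h$.
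\end{lemma}

\begin{theorem}\label{thm:sharp}
Let $\Y\ne\{0\}$ be a Banach lattice.
\begin{enumerate}[(i)]
\item $\Err_n(\Y)\ge cn^{-1/2}$ for all $n$, and the bound is realised by a compactly supported measure.
\item If $\Y$ has an atom, then for every $n$ there is a network $f\colon\ell^\infty_{2n}\to\Y$ with $V(f)\le2$ such that $\max_{\norm x\le1}\norm{f(x)-g(x)}\ge\frac12$ for all $g\in\Sigma_n$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Choose positive $y\in\Y$ and $y^*\in\Y^*$ with $\norm y=\norm{y^*}=y^*(y)=1$, and let $f(x):=\psi(x)y$. Then $V(f)\le2$. Given $g$ as in \eqref{eq:NN}, put $u:=y+\sum_{i,a}|K_ie_a|$, where $(e_a)$ is the standard basis. On $\Y_u=C(\Omega)$ the functional $y^*$ is a positive measure $\lambda$, and each function $x\mapsto g(x)(\omega)$ is $n$-determined. By Lemma~\ref{lem:fisher},
\[
 \int\norm{f-g}\,d\nu\ge\iint|\psi(x)y(\omega)-g(x)(\omega)|\,d\nu(x)\,d\lambda(\omega)
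 \ge\frac c{\sqrt n}\int y\,d\lambda=\frac c{\sqrt n}.
\]

(ii) Let $y$ be a normalised atom, $d=2n$ and $f:=\psi y$. The band projection onto $\R y$ defines a lattice homomorphism $\phi\colon\Y\to\R$ with $\norm\phi=\phi(y)=1$. The function $\phi\circ g$ vanishes on the subspace $\bigcap_i\ker(\phi K_i)$, which has dimension at least $n$. An extreme point $x$ of its intersection with the cube has at least $n$ coordinates equal to $\pm1$. Thus $\phi(f(x))\ge\frac12$.
\end{proof}

\subsection{Output spaces without a rate}

We now give each output coordinate its own block of inputs. Each coordinate must then make a large error with a small probability. The difficulty is that a coordinate also sees the other blocks, so these rare errors might be made to occur simultaneously. The following lemma shows that this cannot help.

\begin{lemma}\label{lem:blocks}
Let $k\ge1$, $\delta:=4^{-k}$ and $d:=6\cdot4^k$. There is a probability measure $\nu$ on $[-1,1]^d$ with the following property. For every $J$, every lattice norm on $\R^J$, every $y\in[0,\infty)^J$ and all $k$-determined functions $h_1,\dots,h_J$ of $x=(x^1,\dots,x^J)\in(\R^d)^J$,
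\[
 \int\big\|\big(y_j(\psi(x^j)-h_j(x))\big)_{j\le J}\big\|\,d\nu^{\otimes J}(x)\ge\frac18\,\E\norm{y\one_{T_\delta}} .
\]
\end{lemma}
\begin{proof}
Let $\nu_1$ be uniform on $[-1,1]^d$, let $\nu_0$ be uniform on $[-\frac14,\frac14]^d$, and put $\nu:=\frac12(\nu_0+\nu_1)$. For each $j$ choose a linear surjection $L_j\colon\R^d\to\R^k$ such that $h_j(x)$ does not change when an element of $\ker L_j$ is added to $x^j$.

The image of $\nu_1$ under $L_j$ has an even density $\rho_j$, which is log-concave by the Brunn--Minkowski inequality. In particular $\rho_j(4t)\le\rho_j(t)$. The image of $\nu_0$ therefore has density $4^k\rho_j(4t)\le4^k\rho_j(t)$. Draw $a^j$ from $\nu_0$, and then draw $b^j$ from $\nu_1$ conditioned on $L_jb^j=L_ja^j$. The law $\nu'_j$ of $b^j$ satisfies $\nu'_j\le4^k\nu_1$. Under $\nu_1$, the function $\psi$ has mean $\frac12$ and variance $1/(12d)$; under $\nu_0$ it has mean $\frac18$. Hence
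\begin{equation}\label{eq:gap}
 \E\big(\psi(b^j)-\psi(a^j)\big)\ge\frac12-\Big(\frac{4^k}{12d}\Big)^{1/2}-\frac18\ge\frac14 .
\end{equation}

The bound on $\nu'_j$ also allows us to write $\nu=\frac\delta2(\nu_0+\nu'_j)+(1-\delta)\nu''_j$ with a probability measure $\nu''_j$. Consequently, a point $x$ with law $\nu^{\otimes J}$ can be generated as follows. First draw $T=T_\delta$, and then treat the blocks independently. For $j\notin T$, draw $x^j$ from $\nu''_j$. For $j\in T$, draw the pair $(a^j,b^j)$ and let a fair coin decide which of the two is $x^j$.

Put $\Delta_j:=|\psi(x^j)-h_j(x)|$. Let $j\in T$ and condition on everything except the $j$-th coin. The value $h_j(x)$ is the same for both outcomes of this coin, so the conditional mean of $\Delta_j$ is at least $\frac12|\psi(b^j)-\psi(a^j)|$. By \eqref{eq:gap}, $\E[\Delta_j\mid T]\ge\frac18\one_T(j)$. Jensen's inequality and monotonicity of the norm now give
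\[
 \E\norm{(y_j\Delta_j)_j}\ge\E\norm{(y_j\E[\Delta_j\mid T])_j}\ge\tfrac18\,\E\norm{y\one_T}.\qedhere
\]
\end{proof}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
For a sequence lattice $\Y$, exactly one of the following holds:
\begin{enumerate}[(i)]
\item $\tau_\Y(\delta)<1$ for some $\delta>0$, and $cn^{-1/2}\le\Err_n(\Y)\le C_\Y n^{-1/2}$ for all $n$;
\item $\tau_\Y\equiv1$, and $\Err_n(\Y)\ge\frac1{16}$ for all $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
The bounds in (i) are Theorems~\ref{thm:sharp}(i) and~\ref{thm:seq}. For (ii) we show that every sequence lattice satisfies
\begin{equation}\label{eq:tau}
 \Err_n(\Y)\ge\tfrac1{16}\,\tau_\Y(4^{-n}).
\end{equation}
By monotone convergence, the supremum defining $\tau_\Y$ may be restricted to finitely supported $y\ge0$. Let such a $y$, with $\norm y\le1$, be supported on the indices $1,\dots,J$. Take $k=n$ in Lemma~\ref{lem:blocks}, let $\X:=\ell^\infty_{dJ}$, and define
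\[
 f(x):=\big(y_j\psi(x^j)\big)_j=\frac1d\sum_{a=1}^d|K_ax|,\qquad K_ax:=(y_jx^j_a)_j .
\]
Then $\norm{K_a}\le1$ and $V(f)\le2$. Every coordinate of a network $g\in\Sigma_n$ is $n$-determined, and discarding the coordinates outside the support of $y$ does not increase the error. The lemma gives $\int\norm{f-g}\,d\nu^{\otimes J}\ge\frac18\E\norm{y\one_{T_\delta}}$, which proves \eqref{eq:tau}.
\end{proof}

For general lattices, finite cotype is the exact condition under which a rate holds hereditarily.

\begin{cor}
A Banach lattice $\Y$ has finite cotype if and only if $\sup_{\mathcal Z}\Err_n(\mathcal Z)\to0$, where $\mathcal Z$ ranges over its closed sublattices. In that case the supremum is $O(n^{-1/2})$.
\end{cor}
\begin{proof}
If $\Y$ has finite cotype, use $M_q(\mathcal Z)\le M_q(\Y)$ and Theorem~\ref{thm:direct}. Otherwise the sublattices in (F2) satisfy $\tau_{\mathcal Z}(\delta)\ge\frac12(1-(1-\delta)^J)$. By \eqref{eq:tau}, the supremum is at least $\frac1{32}$ for every $n$.
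\end{proof}

Lemma~\ref{lem:blocks} also covers the remaining classical spaces. We give $\operatorname{Lip}[0,1]$ the pointwise order and the norm $\max\{\norm y_\infty,\operatorname{Lip}(y)\}$, as in \cite{korolev}. It is not a Banach lattice, but \eqref{eq:NN} and $V$ still make sense.

\begin{theorem}\label{thm:none}
Let $\Y$ be $\operatorname{Lip}[0,1]$ or an infinite-dimensional space $C(\Omega)$, such as $\ell^\infty$ or $L^\infty[0,1]$. For every $n$ there are a network $f\colon\ell^\infty\to\Y$ with $V(f)\le2$ and a measure $\mu$ on the unit ball such that $\norm{f-g}_{L^1_\mu}\ge\frac1{10}$ for all $g\in\Sigma_n$.
\end{theorem}
\begin{proof}
For every $J$ there are disjoint positive $y_1,\dots,y_J\in\Y$ with $\norm{\sum_jt_jy_j}\le\max_j|t_j|$, and biorthogonal functionals $\phi_j$ of norm at most one, each involving at most two point values. In $C(\Omega)$, take disjoint bumps of height one and the evaluations at their peaks. In $\operatorname{Lip}[0,1]$, take the tent functions with slopes $\pm1$ on the intervals $[\frac{j-1}J,\frac jJ]$, and the difference quotients over the left halves of these intervals.

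Take $k=2n$ in Lemma~\ref{lem:blocks}, and identify $(\R^d)^J$ with the first $dJ$ coordinates of $\ell^\infty$. Put $\mu:=\nu^{\otimes J}$ and
\[
 f(x):=\sum_j\psi(x^j)y_j=\frac1d\sum_a\Big|\sum_jx^j_ay_j\Big| .
\]
For $g\in\Sigma_n$ the functions $h_j:=\phi_j\circ g$ are $2n$-determined on $(\R^d)^J$, and $\norm{f(x)-g(x)}\ge\max_j|\psi(x^j)-h_j(x)|$. The lemma, applied to the maximum norm and the vector $(1,\dots,1)$, bounds the mean error below by $\frac18(1-(1-\delta)^J)$. This exceeds $\frac1{10}$ for large $J$.
\end{proof}

These targets are finite networks, so they also belong to the variation norm spaces of \cite{korolev}. For $\ell^\infty$ and $\operatorname{Lip}[0,1]$, therefore, no technique can turn the estimate of \cite{korolev} into a rate in norm for all input spaces.

\subsection{The role of cancellations}\label{sec:cancel}

Our approximants use new neurons, negative outer weights and a larger variation than the target. One example shows that all three are needed. Let $\X=\Y=\ell^s_N$, let $U$ be the cyclic shift, and put
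\begin{equation}\label{eq:shift}
 f(x):=\frac1N\sum_{i=1}^N|U^ix|=\frac{\norm x_1}N\,(1,\dots,1).
\end{equation}
This is a network with neurons $\pm U^i$, positive outer weights and $V(f)=2$.

The first result says that, without new neurons and negative weights, the rate given by type is optimal. Testing on basis vectors and sign vectors follows the lower bounds for linear dimension reduction in $\ell^1$ \cite{CS,LMN}.

\begin{prop}\label{prop:positive}
Let $1\le s<2$ and $N=4n$. There is a measure $\mu$ on the unit sphere of $\ell^s_N$ such that the function \eqref{eq:shift} satisfies
\[
 \norm{f-g}_{L^s_\mu}\ge\tfrac14\,n^{-(1-1/s)}
\]
for every $g\in\Sigma_n$ that either uses only the neurons $\pm U^i$ or has only non-negative outer weights.
\end{prop}
\begin{proof}
Let $\mu_0$ be uniform on $\{\pm e_a\}$, let $\mu_1$ be uniform on $N^{-1/s}\{\pm1\}^N$, and put $\mu:=\frac12(\mu_0+\mu_1)$. Denote the errors in $L^s_{\mu_0}$ and $L^s_{\mu_1}$ by $E_0$ and $E_1$.

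If $g$ uses only the neurons $\pm U^i$, then $g(\pm e_a)$ has at most $n$ nonzero coordinates. Hence $E_0^s\ge(N-n)N^{-s}$, and $2^{-1/s}E_0\ge\frac14n^{1/s-1}$.

Now suppose that the outer weights are non-negative. Since $f$ is even and the measures are symmetric, replacing $g$ by its even part does not increase the errors. The coordinates of the even part have the form $g_j(x)=\sum_{i\le n}|\ip{v_{ij},x}|$. Put
\[
 \gamma_{ja}:=\Big|\sum_i|v_{ija}|-\frac1N\Big|,\qquad\text{so that}\qquad E_0^s=\frac1N\sum_{j,a}\gamma_{ja}^s .
\]
For each $j$ and $a$, split $v_{ija}=v'_{ija}+v''_{ija}$ proportionally, so that $\sum_i|v'_{ija}|\le1/N$ and $\sum_i|v''_{ija}|\le\gamma_{ja}$. By H\"older's inequality and $\norm\cdot_2\le\norm\cdot_s$,
\[
 N^{1/s}\int g_j\,d\mu_1\le\sum_i\norm{v'_{ij}}_2+\sum_i\norm{v''_{ij}}_s
 \le\sqrt{\frac nN}+n^{1-1/s}\Big(\sum_a\gamma_{ja}^s\Big)^{1/s}.
\]
Taking the $\ell^s$ norm in $j$ gives $\norm{\int g\,d\mu_1}\le\frac12+n^{1-1/s}E_0$. On the support of $\mu_1$, the function $f$ is a constant vector of norm one. Thus $1-E_1\le\frac12+n^{1-1/s}E_0$, and the error in $L^s_\mu$ is at least $\frac12(E_0+E_1)\ge\frac14n^{1/s-1}$.
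\end{proof}

The second result shows that, for a fixed large width $n$, the factor $\log N$ in Remark~\ref{rem:weights} has the correct order. Inputs of many different sparsities are used in a similar way in \cite{WW}.

\begin{prop}\label{prop:log}
Let $s=1$. There is a measure $\mu$ on the unit sphere of $\ell^1_N$ such that, for the function \eqref{eq:shift}, every $g\in\Sigma_n$ with $\norm{f-g}_{L^1_\mu}\le\frac14$ satisfies
\[
 V(g)\ge c\,\frac{\log N}{\log(2n)} .
\]
\end{prop}
\begin{proof}
Let $L:=\lfloor\log_2N\rfloor$. To draw $x$ from $\mu$, choose $k$ uniformly from $\{1,2,4,\dots,2^L\}$, choose a uniformly random support of size $k$, and place independent symmetric values $\pm1/k$ on it. For $g$ as in \eqref{eq:NN}, put $v_{ija}:=N|\alpha_i|(K_i)_{ja}$. Then
\[
 N|g_j(x)|\le\sum_i|\ip{v_{ij},x}|,\qquad \frac1{N^2}\sum_{i,j,a}|v_{ija}|\le V(g).
\]
The error equals $\E|1-Ng_j(x)|$ for a uniformly random $j$. Therefore $\Prob(Ng_j(x)\ge\frac12)\ge\frac12$.

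Fix $j$ and $k$. Call an entry $v=v_{ija}$ large if $|v|>k$, small if $|v|\le k/n$, and medium otherwise.
\begin{itemize}
\item The column $a$ of a given large entry lies in the support of $x$ with probability $k/N$.
\item The contribution of the medium entries to $\sum_i|\ip{v_{ij},x}|$ has mean at most $N^{-1}\sum_{\rm medium}|v|$.
\item By the Cauchy--Schwarz inequality in $i$, the contribution of the small entries has second moment at most $\frac n{kN}\sum_{\rm small}v^2$.
\end{itemize}
Applying Markov's inequality at level $\frac14$ to the last two contributions, we obtain
\[
 \Prob\big(Ng_j(x)\ge\tfrac12\mid j,k\big)\le\frac1N\sum_{i,a}
 \Big(k\one_{\{k<|v|\}}+4|v|\one_{\{|v|\le k<n|v|\}}+\frac{16nv^2}k\one_{\{k\ge n|v|\}}\Big).
\]
For a fixed entry, the sum of the bracket over all powers of two $k$ is at most $(2+4(1+\log_2n)+32)|v|$. Averaging over $j$ and $k$ gives $\frac12\le(38+4\log_2n)V(g)/(L+1)$.
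\end{proof}

\section{Summary and conclusions}

Lattice-valued two-layer networks attain the Monte-Carlo rate in norm well beyond the range of Monte-Carlo sampling. Finite cotype of the output lattice suffices, for any input space, and in the absence of atoms the approximation is uniform on compact sets. Among sequence lattices there are no intermediate rates, and the thinning modulus decides between $n^{-1/2}$ and no decay. For the examples of \cite{korolev}, the weak-* metric can be replaced by the norm in $\ell^s$, $1<s<\infty$, and cannot be replaced in $\ell^\infty$ or $\operatorname{Lip}[0,1]$.

As in \cite{korolev}, the width counts operator-valued neurons, and we make no claim about their ranks or the total number of scalar parameters. We have not found a criterion for the decay of $\Err_n(\Y)$ that covers every Banach lattice. We also do not know whether the factor $\log n$ in Remark~\ref{rem:weights} is needed in $L^s$, $1<s<2$.

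\appendix

\section{Proof of Lemma~\ref{lem:fisher}}\label{app}

\begin{proof}
Let $d\ge n$, and let $\eta\in\R^d$ have independent coordinates with density $\rho(t)$ proportional to $(1-t^2)_+^4$. The scores $S_a:=\rho'(\eta_a)/\rho(\eta_a)$ satisfy $\E S_a=0$, $\E\eta_aS_a=-1$ and $\E S_a^2<\infty$. An $n$-determined function satisfies $h=h\circ Q$ for some orthogonal projection $Q$ of rank $n$.

Let $\chi$ be smooth and compactly supported, with $|\chi|\le1$. Integration by parts along the vector field $x\mapsto Qx$ gives
\[
 t\,\frac d{dt}\,\E\chi(tQ\eta)=-\E\big[\chi(tQ\eta)R\big],\qquad
 R:=\sum_aQ_{aa}(1+\eta_aS_a)+\sum_{a<b}Q_{ab}(\eta_aS_b+\eta_bS_a).
\]
The summands of $R$ are orthogonal in $L^2$, so $\E R^2\le C\sum_{a,b}Q_{ab}^2=Cn$. Hence
\[
 \Big|\frac d{dt}\,\E\chi(tQ\eta)\Big|\le C_1\sqrt n\qquad\text{for }t\in[\tfrac12,1],
\]
where $C_1\ge1$ is absolute and in particular independent of $d$. Put $t_0:=1-1/(2C_1\sqrt n)$. The difference of the laws of $Q\eta$ and $t_0Q\eta$ then has total variation norm at most $\frac12$. The probabilities that they assign to any Borel set thus differ by at most $\frac14$.

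Let $\bar\psi:=\E|\eta_1|$ and $\gamma:=\bar\psi(1-t_0)$. By the preceding bound,
\[
 \Prob\big(h(\eta)<\bar\psi-\tfrac\gamma2\big)+\Prob\big(h(t_0\eta)\ge\bar\psi-\tfrac\gamma2\big)\ge\tfrac34 .
\]
Choose $d$, depending only on $n$, so large that $\Prob(|\psi(\eta)-\bar\psi|>\gamma/4)\le\frac18$. Outside this event, $\psi(\eta)\ge\bar\psi-\gamma/4$ and $\psi(t_0\eta)\le\bar\psi-3\gamma/4$. It follows that
\[
 \Prob\big(|\psi-h|(\eta)\ge\tfrac\gamma4\big)+\Prob\big(|\psi-h|(t_0\eta)\ge\tfrac\gamma4\big)\ge\tfrac12 .
\]
Let $\nu$ be the average of the laws of $\eta$ and $t_0\eta$. It does not depend on $h$, and $\int|\psi-h|\,d\nu\ge\gamma/16\ge cn^{-1/2}$.
\end{proof}

\end{document}
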